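# The Price of Heteroscedastic Noise in Accelerating Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares with noise independent of the inputs, accelerated stochastic gradient descent matches the empirical risk minimizer (ERM) after about $\sqrt{\kappa\tilde\kappa}$ samples. Here $\kappa$ is the condition number and $\tilde\kappa$ is the statistical condition number. Jain, Kakade, Kidambi, Netrapalli and Sidford, who proved this, conjectured that the method also matches the ERM under heteroscedastic noise. We show that it cannot do so at this sample size, however it is tuned. Every momentum method with time-invariant coefficients loses a factor of about $\tilde\kappa\sqrt\kappa/n$ against the ERM, whatever its memory, batch size and averaging rule. This factor is tight up to logarithms, and the resulting threshold of $\tilde\kappa\sqrt\kappa$ samples is tight up to constants.

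Time-varying coefficients can avoid the loss only if the error of the query points rises sharply during the run. We construct a method that does this deliberately. It uses one gradient per sample and $O(d)$ memory, has a burn-in of order $\sqrt{\kappa\tilde\kappa}$, and attains the ERM rate with leading constant one.

## 1 Introduction

A streaming algorithm should reach the statistically optimal error, and should do so after few samples. This paper studies how these two demands interact in the least squares problem

$$\min_{x\in\mathbb R^d}P(x),\qquad P(x)=\tfrac12\,\mathbb E_{(a,b)\sim\mathcal D}\,(b-\langle a,x\rangle)^2.\tag{1}$$

The algorithm sees $\mathcal D$ through a *stochastic first order oracle*. A query at $x$ draws a fresh sample and returns

$$\widehat\nabla P(x)=(\langle a,x\rangle-b)\,a.\tag{2}$$

Let $x^*$ be the minimizer and $\epsilon=b-\langle a,x^*\rangle$ the noise. Put $H=\mathbb E[aa^\top]$ and $\Sigma=\mathbb E[\epsilon^2aa^\top]$. We measure the *error* of a point by twice its excess risk,

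$$\mathcal E(x)=\|x-x^*\|_H^2=2\,(P(x)-P(x^*)).$$

The benchmark is the ERM on $n$ samples. Its error, multiplied by $n$, converges in law to a variable with mean

$$\sigma_*^2=\operatorname{Tr}(H^{-1}\Sigma)$$

(van der Vaart, 2000). We ask how large $n$ must be before a gradient method attains error $O(\sigma_*^2/n)$ with no assumption on how $\epsilon$ depends on $a$.

| Method | Samples needed for error $O(\sigma_*^2/n)$ |
|---|---|
| Streaming SVRG (Frostig et al., 2015) | $\tilde O(\kappa)$ |
| SADA (Chen et al., 2026) | $\tilde O(\tilde\kappa\sqrt\kappa)$ |
| Accelerated SGD as tuned by Jain et al. (2018a) | never attained (Proposition 2) |
| Best time-invariant momentum method | $\Theta(\tilde\kappa\sqrt\kappa)$ (Theorems 1 and 3) |
| Tilted accelerated SGD (this paper) | $O(\sqrt{\kappa\tilde\kappa})$ (Theorem 5) |

*Table 1: Worst case over heteroscedastic noise, omitting the dependence on the initial error. Section 2.1 defines $\kappa$ and $\tilde\kappa$. Streaming SVRG assumes bounded inputs and takes two gradients of the same sample, which the oracle (2) does not allow.*

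### 1.1 Review: Acceleration with Homoscedastic Noise

Let $\sigma^2$ be the least number with $\Sigma\preceq\sigma^2H$. Jain et al. (2018a, Corollary 2) show that tail-averaged accelerated SGD (ASGD) satisfies

$$\mathbb E\,\mathcal E(\hat x)\le C\exp\Big(-\frac{n}{20\sqrt{\kappa\tilde\kappa}}\Big)\mathcal E(x_0)+C\,\frac{\sigma^2d}{n}\tag{3}$$

once $n\ge C\sqrt{\kappa\tilde\kappa}\log(d\kappa\tilde\kappa)$. If $\epsilon$ is independent of $a$, then $\sigma^2d=\sigma_*^2$. In general $\sigma^2d$ can be $d$ times larger.

In their Section 2.3, the authors conjecture that a finer analysis of ASGD would give the ERM rate for heteroscedastic noise as well. They do not spell out a sample size. We study the quantitative form of the conjecture: *does (3) hold with $\sigma_*^2$ in place of $\sigma^2d$, possibly after changing the step sizes?*

### 1.2 A thought experiment: Can noise in one coordinate spoil the others?

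Consider two kinds of samples, each arriving half of the time. The first kind has a noisy label and involves only coordinate 1. The second kind has an exact label and involves all $d$ coordinates. Let coordinate 1 carry a constant share of $\operatorname{Tr}H$, and let most other coordinates have the smallest curvature. Then $\tilde\kappa\asymp d$, while the ERM rate charges for just one noisy direction.

Suppose that label noise keeps the first coordinate of the query point at squared error $q$. An exact sample then has a residual of size $\sqrt q$, and its gradient passes this residual to every coordinate. Averaging leaves an error of about $dq/n$. To match the ERM we need $q\lesssim\sigma_*^2/d$, so the first coordinate must average over about $d$ samples before it reacts.

Heuristically, such a method makes only $n/d$ effective iterations. Even with exact gradients, about $\sqrt\kappa$ iterations are needed. This suggests a threshold of $d\sqrt\kappa$ samples, against the $\sqrt{d\kappa}$ of (3). The difficulty is to give "effective iterations" a meaning for a method with arbitrary coefficients.

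### 1.3 Contributions

We answer the question of Section 1.1 in the negative. With its original parameters, ASGD misses the ERM rate by a factor of order $d$ for every $n\ge d$. More generally, the best factor achievable by a time-invariant method is $\tilde\Theta(1+\tilde\kappa\sqrt\kappa/n)$, for all $n\gtrsim\sqrt{\kappa\tilde\kappa}\log^2\kappa$. The hard distributions are bounded and satisfy $\mathbb E[\epsilon\mid a]=0$.

For arbitrary schedules, we prove that beating the threshold forces a spike. The expected error of the queries must be small at some round and larger, by a factor of order $\tilde\kappa\sqrt\kappa/n$, at a later round. We then give an algorithm of this kind that achieves the conjectured bound. Time-varying coefficients therefore save a factor $\sqrt{\tilde\kappa}$ in samples.

The lower bounds rest on one observation. The bias of a method is a polynomial in the curvature. Its growth in the complex plane is controlled by the noise that the queries absorb. This amount of noise can take the place of the degree in Markov's inequality.

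### 1.4 Related Work

**Misspecified noise.** Jain et al. (2018b) showed that averaged SGD needs smaller steps under misspecified noise in order to match the ERM. Mou et al. (2020) computed the extra asymptotic covariance caused by a constant step. The feedback effect in Section 1.2 is thus known for plain SGD.

The closest work is Chen et al. (2026), who accelerate generalized linear prediction with a two-loop method. For least squares, their variance bound is

$$O(\sigma_*^2/n)+\tilde O\big(\tilde\kappa^2\operatorname{Tr}(\Sigma)/(\mu n^3)\big),\qquad \mu=\lambda_{\min}(H).$$

This gives the ERM rate up to a constant as $n\to\infty$. In the worst case the second term dominates until $n\approx\tilde\kappa\sqrt\kappa$. Our Theorem 3(i) is a single-loop counterpart of their bound. Theorem 1 shows that time-invariant methods cannot improve this threshold, and Theorem 5 removes the second term for least squares.

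**Variance reduction.** Frostig et al. (2015) and Li et al. (2022) match the ERM by evaluating two gradients on the same sample. Jiang and Pananjady (2026) combine variance reduction with an accelerated inner loop under a general multiplicative noise assumption. Our algorithm borrows the pattern of an anchor gradient followed by an inner solver from this line of work. Its new ingredient is to amplify the anchor gradient, which makes the second evaluation unnecessary.

**Limits of momentum methods.** Lower bounds for methods with preset coefficients were developed for exact gradients by Arjevani et al. (2016) and Arjevani and Shamir (2016). Kidambi et al. (2018) showed that stochastic heavy ball can fail to accelerate. Mohammadi et al. (2021) quantified how accelerated methods amplify additive noise. Yarotsky and Velikanov (2024) and Yarotsky (2025) studied stationary SGD with general memory, and Theorem 3(ii) uses a fractional kernel of the kind proposed in the latter paper.

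## 2 Main Results

We write $\|x\|_S^2=x^\top Sx$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.1 Assumptions and Definitions

We assume that $a$ has finite fourth moments, that $\Sigma$ is finite, and that $\mu=\lambda_{\min}(H)>0$.

**Condition numbers.** As in Jain et al. (2018a), let $R^2$ and $\tilde\kappa$ be the least numbers with

$$\mathbb E[\|a\|^2aa^\top]\preceq R^2H,\qquad \mathbb E[\|a\|_{H^{-1}}^2aa^\top]\preceq\tilde\kappa H,$$

and put $\kappa=R^2/\mu$. Then $1\le\tilde\kappa\le\kappa$. Also $H\preceq R^2I$, because $H^2\preceq\mathbb E[(aa^\top)^2]$. Hence, for every vector $e$,

$$\mathbb E\|aa^\top e\|^2\le R^2\|e\|_H^2,\qquad \mathbb E\|aa^\top e\|_{H^{-1}}^2\le\tilde\kappa\|e\|_H^2,\qquad \mathbb E\|\epsilon a\|^2\le R^2\sigma_*^2.\tag{4}$$

**Linear and stationary methods.** A *linear method* runs for $T$ rounds with batch size $B$, and so uses $n=BT$ samples. In round $t$ it receives the mean $g_t$ of $B$ oracle answers at a point $y_t$. Its queries and output are

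$$y_t=x_0-\sum_{j<t}K_{tj}\,g_j,\qquad \hat x=x_0-\sum_{t=1}^Tw_t\,g_t.$$

The strictly lower triangular real matrix $K$ and the real vector $w$ are fixed in advance. They may depend on $n,d,\mu,\kappa,\tilde\kappa$ and $\sigma_*$.

The method is *stationary* if $K_{tj}=k_{t-j}$ for some sequence $(k_j)$. The weights $w$ remain unrestricted, and no stability is assumed. This class contains SGD, heavy ball, Nesterov's method and ASGD with any constant parameters. It allows any number of momentum buffers and any preset averaging rule.

**Efficiency.** A method using $n$ samples is *$\Lambda$-efficient* on a family of distributions if, for every member and every $x_0$,

$$\mathcal E(x_0)\le4\Lambda\sigma_*^2/n\quad\Longrightarrow\quad\mathbb E\,\mathcal E(\hat x)\le\Lambda\sigma_*^2/n.$$

This is a weak demand, since the method starts within a factor four of its target. It follows from any guarantee of the form

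$$\mathbb E\,\mathcal E(\hat x)\le\tfrac18\,\mathcal E(x_0)+\tfrac12\,\Lambda\sigma_*^2/n.\tag{5}$$

**The hard family.** Fix $d\ge3$, $\mu>0$ and $\sigma_*>0$. Put $\tilde\kappa=2d-1$, fix any $\kappa\ge2\tilde\kappa$, and let $L=(\kappa-2d+4)\mu/3$. Then

$$L\ge\kappa\mu/6,\qquad L\ge2\mu,\qquad d-2\ge\tilde\kappa/5.$$

Let $\chi,\chi'$ be uniform on $\{0,1\}$ and let $r_1,\dots,r_d$ be uniform signs, all independent. For $\lambda\in[\mu,L]$ and any $x^*$, define $\mathcal D_\lambda$ by

$$H=\operatorname{diag}\Big(\lambda,\frac{3L-\lambda}2,\mu,\dots,\mu\Big),\qquad \tilde a=\sqrt2\,(\chi',\chi r_2,\dots,\chi r_d),$$

$$a=H^{1/2}\tilde a,\qquad \epsilon=\sqrt2\,\sigma_*(1-\chi)\,r_1.$$

Appendix A checks that every member has exactly the parameters $\mu,\kappa,\tilde\kappa,\sigma_*$, and has $\sigma=\sigma_*$.

### 2.2 Algorithm and Main Theorems

**Theorem 1.** *If a stationary method using $n$ samples is $\Lambda$-efficient on the hard family, then*

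$$\Lambda\ \ge\ c\,\frac{\tilde\kappa\sqrt\kappa}{n+\tilde\kappa\log\tilde\kappa}.$$

For fixed $\Lambda$ and large $\kappa$, this requires $n=\Omega(\tilde\kappa\sqrt\kappa)$. At the sample size $n=\tilde O(\sqrt{\kappa\tilde\kappa})$ of (3), the loss is $\tilde\Omega(\sqrt{\tilde\kappa})$. For the original step sizes the loss is larger and does not fade.

**Proposition 2.** *Take ASGD with the step sizes of Jain et al. (2018a, Theorem 1) and any output weights. If it is $\Lambda$-efficient on the hard family, then $\Lambda\ge c\min\{n,d\}$.*

The next result shows that Theorem 1 is sharp.

**Theorem 3.** *Let $\ell=\max\{2,\log\kappa\}$. The following hold on the family of all distributions with parameters $\mu,\kappa,\tilde\kappa$.*

*(i) If $n\ge70\,\tilde\kappa\sqrt\kappa$, then averaged ASGD with suitable constant parameters is $152$-efficient.*

*(ii) If $n\ge C\ell^2\sqrt{\kappa\tilde\kappa}$, then some stationary method is $C(1+\ell^3\tilde\kappa\sqrt\kappa/n)$-efficient.*

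We now drop stationarity.

**Theorem 4.** *Let a linear method be $\Lambda$-efficient on the hard family, where $\kappa\ge C\sqrt\Lambda$. Run it on $\mathcal D_L$ from any $x_0$ with $\mathcal E(x_0)\le4\Lambda\sigma_*^2/n$. Then there are rounds $T/(64\Lambda)\le t_0<t_1\le T$ with*

$$\mathbb E\,\mathcal E(y_{t_0})\le\frac{C\Lambda}{\tilde\kappa}\,\sigma_*^2,\qquad \mathbb E\,\mathcal E(y_{t_1})\ge\frac{c\sqrt\kappa}{\Lambda^{1/4}\,n}\,\sigma_*^2.$$

So the threshold $\tilde\kappa\sqrt\kappa$ also binds every schedule whose expected query error is nonincreasing, up to a constant factor, from round $T/(64\Lambda)$ on. Algorithm 1 produces the required spike by minimizing a strongly tilted objective and then shrinking the step it finds.

> **Algorithm 1: Tilted ASGD**
>
> **Solve**$(x_0,\delta,m)$. Put $\rho=\sqrt{\mu\delta/(4\tilde\kappa)}$ and $v_0=x_0$. For $j=1,\dots,m$:
> 1. Set $y_j=(x_{j-1}+\rho v_{j-1})/(1+\rho)$ and obtain a gradient $g_j$ at $y_j$.
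> 2. Set $x_j=y_j-\delta g_j$ and $v_j=\rho y_j+(1-\rho)v_{j-1}-(\rho/\mu)g_j$.
>
> Return $\bar y=\frac1m\sum_jy_j$.
>
> **Epoch**$(\tilde x,A,m)$.
> 1. Let $\bar g$ be the mean of $A$ oracle answers at $\tilde x$, and put $M=\sqrt A$.
> 2. Compute $\bar y=\mathrm{Solve}(\tilde x,1/(4R^2),m)$, adding $M\bar g$ to every oracle answer.
> 3. Return $\tilde x+(\bar y-\tilde x)/(M+1)$.
>
> **Main routine**, with budget $n$ and burn-in $t$. Put $m_0=\lceil4\cdot10^4\sqrt{\kappa\tilde\kappa}\,\rceil$ and $m=\lceil m_0^{1/4}(n-t)^{3/4}\rceil$. Starting from $x_0$, feed the output of each epoch into the next:
> 1. Run $\lfloor t/(2m_0)\rfloor$ epochs with sizes $(m_0,m_0)$.
> 2. Run one epoch with sizes $(m,m)$.
> 3. Run one epoch with sizes $(n-t-3m,\,m)$ and return its output $\hat x$.

The routine Solve is ASGD with parameters $\alpha=1/(1+\rho)$, $\beta=\rho$ and $\gamma=\rho/\mu$. Algorithm 1 is a linear method. It makes at most $n$ calls to (2), and uses $O(d)$ memory and $O(d)$ time per call. It does not need to know the noise level.

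**Theorem 5.** *For every distribution satisfying our assumptions, if $n-t\ge C\sqrt{\kappa\tilde\kappa}$, then Algorithm 1 satisfies*

$$\sqrt{\mathbb E\,\mathcal E(\hat x)}\le\underbrace{\exp\Big(-\frac{ct}{\sqrt{\kappa\tilde\kappa}}\Big)\sqrt{\mathcal E(x_0)}}_{\text{bias}}+\underbrace{\bigg(1+C\Big(\frac{\sqrt{\kappa\tilde\kappa}}{n-t}\Big)^{1/4}\bigg)\frac{\sigma_*}{\sqrt{n-t}}}_{\text{variance}}.$$

Taking $t=\lfloor n/2\rfloor$ gives (3) with $\sigma_*^2$ in place of $\sigma^2d$, up to the values of the constants. Taking $t=\lfloor\sqrt n\rfloor$ gives $\limsup_n n\,\mathbb E\,\mathcal E(\hat x)\le\sigma_*^2$.

### 2.3 Discussion and Open Problems

The conjecture holds if it asks only for the ERM rate, up to a constant, with some step sizes and for large $n$. That is Theorem 3(i). What fails is having the ERM rate and the accelerated burn-in together. When $\tilde\kappa\gg\sqrt\kappa$, every stationary method needs more samples than unaccelerated streaming SVRG. For example, if $\kappa\asymp\tilde\kappa\asymp d$, stationary methods need order $d^{3/2}$ samples, while Algorithm 1 needs order $d$.

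Our lower bounds concern scalar coefficients fixed in advance. They do not cover preconditioning, clipping or data-dependent steps. Theorem 5 shows that Theorem 1 needs some restriction on the method, but Theorem 4 may extend to a wider class. We have not optimized the constants or the exponent $1/4$ in Theorem 5. Finally, the large tilt relies on the Hessian being constant, and its analogue for other losses is open.

## 3 Proof Outline

**Bias-variance decomposition.** Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. Define the whitened errors and gradient noise by

$$u_0=H^{1/2}(x_0-x^*),\qquad u_t=H^{1/2}(y_t-x^*),\qquad \xi_t=H^{-1/2}g_t-u_t\qquad(t\ge1).$$

For $\lambda\in\mathbb C$, put

$$N(\lambda)=\lambda K(I+\lambda K)^{-1},\qquad s(\lambda)=(I+\lambda K)^{-1}\mathbf 1,$$

$$\omega(\lambda)^\top=\lambda w^\top(I+\lambda K)^{-1},\qquad f(\lambda)=\sum_t\omega_t(\lambda).$$

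These are polynomials in $\lambda$, because $K$ is nilpotent. The number $\omega_t(\lambda)$ is the weight with which the noise of round $t$ reaches the output in a direction of curvature $\lambda$.

**Lemma 6.** *For every linear method and every distribution,*

$$\mathbb E\,\mathcal E(\hat x)=\sum_i\Big[(1-f(\lambda_i))^2u_{0,i}^2+\sum_t\omega_t(\lambda_i)^2\,\mathbb E\xi_{t,i}^2\Big],\tag{6}$$

$$\mathbb Eu_{t,i}^2=s_t(\lambda_i)^2u_{0,i}^2+\sum_{j<t}N_{tj}(\lambda_i)^2\,\mathbb E\xi_{j,i}^2.\tag{7}$$

**Lower bounds.** Write $q_t=\mathbb E\,\mathcal E(y_t)$. The first half of the thought experiment becomes the following statement.

**Lemma 7 (A quiet round).** *Let a linear method be $\Lambda$-efficient on the hard family. Run it on $\mathcal D_L$ with $\mathcal E(x_0)\le4\Lambda\sigma_*^2/n$. Then $\Lambda\ge1/4$, and some round $t_0\ge T/(64\Lambda)$ satisfies*

$$q_{t_0}\le\frac{64\Lambda\sigma_*^2}{d-2},\qquad\sum_{t\ge t_0}\omega_t(\mu)\ge\frac14.$$

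For the second half, note that $I+L(1+z)K=(I+zN(L))(I+LK)$. Therefore

$$\omega(L(1+z))^\top=(1+z)\,\omega(L)^\top(I+zN(L))^{-1}.\tag{8}$$

By (7), small query errors force $N(L)$ to have small Frobenius norm. The next lemma turns this into a bound on (8). Its case $J=1$ is the inequality of Carleman (1921).

**Lemma 8.** *Let $Y$ be a strictly lower triangular complex matrix. Split its indices into $J$ intervals, and suppose each diagonal block has squared Frobenius norm at most $F$. Then*

$$\|(I+Y)^{-1}\|\le e^{J(1+F)/2}\,(1+\|Y\|_F)^{J-1}.$$

A polynomial of slow growth obeys Markov's inequality, whatever its degree.

**Lemma 9.** *Let $L\ge2\mu>0$ and $D\ge1$. Let $h$ be a polynomial with $h(0)=0$. Suppose that $|h|\le G$ on $[\mu,L]$ and $|h|\le Ge^D$ on the disc $|\lambda-L|\le2L$. Then $|h(\mu)|\le30\,GD^2\mu/L$.*

**Upper bounds.** We need a bound for ASGD that makes no assumption on the noise covariance. Its proof uses the potential function of Jain et al. (2018a).

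**Lemma 10.** *Suppose a query at $y$ returns $aa^\top(y-x^\circ)+\zeta$, where the pairs $(a,\zeta)$ are i.i.d. and $\mathbb E\zeta=0$. If $0<\delta\le1/(4R^2)$, then $\bar y=\mathrm{Solve}(x_0,\delta,m)$ satisfies*

$$\mathbb E\|\bar y-x^\circ\|_H^2\le152\bigg[\frac{\tilde\kappa\,\|x_0-x^\circ\|_H^2}{\mu\delta m^2}+\frac{\tilde\kappa\delta\,\mathbb E\|\zeta\|^2+\frac14\mathbb E\|\zeta\|_{H^{-1}}^2}{m}\bigg].$$

At the full step size, label noise can contribute about $\tilde\kappa\sigma_*^2/m$ to this bound. Tilting multiplies the Newton step that Solve must find by $M$, and leaves the label noise unchanged. After shrinking, the harmful term is divided by $M^2$.

**Lemma 11 (One epoch).** *Let $A\ge m\ge m_0$. Let $r^2$ and $r_+^2$ be the expected errors of the input and the output of an epoch with sizes $(A,m)$. Then*

$$r_+\le\frac{\sigma_*}{\sqrt A}+\frac12\sqrt{\frac{m_0}m}\,\Big(r+\frac{\sigma_*}{\sqrt A}\Big).$$

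## 4 Conclusion

Under heteroscedastic noise, time-invariant momentum with averaging needs $\Theta(\tilde\kappa\sqrt\kappa)$ samples to match the ERM. Accurate gradient measurements require quiet queries, while fast inversion of the Hessian requires queries that react to noise. A stationary method must do both at once. Doing them in separate phases restores the burn-in $\sqrt{\kappa\tilde\kappa}$.

## Appendix A. The Hard Family and the Bias-Variance Decomposition

### A.1 Moments of the hard family

We have $\mathbb E[\tilde a\tilde a^\top]=I$ and $\mathbb E[\epsilon\mid a]=0$. The random signs make $\mathbb E[\tilde a_i^2\tilde a_j\tilde a_l]$ vanish for $j\ne l$. The remaining fourth moments that we need are

$$\mathbb E\tilde a_1^4=2,\qquad\mathbb E[\tilde a_1^2\tilde a_j^2]=1,\qquad\mathbb E[\tilde a_i^2\tilde a_j^2]=2\qquad(i,j\ge2).$$

Thus $\mathbb E[\|\tilde a\|^2\tilde a\tilde a^\top]$ is diagonal with entries $d+1$ and $2d-1$. The statistical condition number is therefore $2d-1$.

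Let $S=\sum_{j\ge2}\lambda_j$, so that $S\ge L\ge\lambda$. The matrix $\mathbb E[\|a\|^2\tilde a\tilde a^\top]$ is diagonal with entries $2\lambda+S$ and $\lambda+2S$. Hence

$$R^2=\lambda+2S=3L+2(d-2)\mu=\kappa\mu.$$

Finally, $\mathbb E[\epsilon^2\tilde a\tilde a^\top]=\sigma_*^2e_1e_1^\top$, so $\sigma^2=\operatorname{Tr}(H^{-1}\Sigma)=\sigma_*^2$.

A single whitened gradient at $y_t$ equals $\tilde a(\langle\tilde a,u_t\rangle-\epsilon)$ and has conditional mean $u_t$. The moments above give

$$B\,\mathbb E\xi_{t,1}^2=\sigma_*^2+q_t,\qquad B\,\mathbb E\xi_{t,i}^2=q_t+\sum_{j\ge2,\ j\ne i}\mathbb Eu_{t,j}^2\quad(i\ge2).\tag{9}$$

### A.2 Proof of Lemma 6

Fix $i$, and collect the $i$th coordinates over rounds $1,\dots,T$ into vectors $u,\xi\in\mathbb R^T$. The definition of the queries reads $u=u_{0,i}\mathbf 1-\lambda_iK(u+\xi)$. Hence

$$u+\xi=(I+\lambda_iK)^{-1}(u_{0,i}\mathbf 1+\xi),\qquad u=u_{0,i}\,s(\lambda_i)-N(\lambda_i)\xi.$$

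The $i$th coordinate of $H^{1/2}(\hat x-x^*)$ is

$$u_{0,i}-\lambda_iw^\top(u+\xi)=(1-f(\lambda_i))u_{0,i}-\omega(\lambda_i)^\top\xi.$$

The entries of $\xi$ are martingale differences, so they are centered and uncorrelated. Taking second moments proves both identities. ∎

### A.3 Proof of Lemma 7

By scaling, assume $\sigma_*=1$. Apply (6) and (9) to $\mathcal D_\lambda$ with $u_0=\sqrt{4\Lambda/n}\,e_1$. Efficiency gives

$$|1-f(\lambda)|\le\tfrac12,\qquad\|\omega(\lambda)\|^2\le\Lambda/T\qquad\text{for all }\lambda\in[\mu,L].\tag{10}$$

In particular, $\Lambda\ge T\|\omega(\mu)\|^2\ge f(\mu)^2\ge1/4$. For the given run on $\mathcal D_L$, equations (6), (7) and (9) give

$$\sum_t\omega_t(L)^2(1+q_t)+(d-2)\sum_t\omega_t(\mu)^2q_t\le\Lambda/T,\tag{11}$$

$$\sum_{j<t}N_{tj}(L)^2(1+q_j)\le Bq_t.\tag{12}$$

Let $t'=\lceil T/(64\Lambda)\rceil\le T$. Let $t_0$ be the first round $t\ge t'$ with $q_t\le64\Lambda/(d-2)$, or $T+1$ if there is none.

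By (10) and Cauchy–Schwarz, $|\sum_{t<t'}\omega_t(\mu)|\le1/8$. By (11), $\sum_{t'\le t<t_0}\omega_t(\mu)^2\le1/(64T)$, so also $|\sum_{t'\le t<t_0}\omega_t(\mu)|\le1/8$. Since $f(\mu)\ge1/2$, the remaining weights sum to at least $1/4$. In particular, $t_0\le T$. ∎

## Appendix B. Useful Lemmas

**Proof of Lemma 8.** First let $J=1$, and let $\pi_1\ge\dots\ge\pi_p$ be the singular values of $I+Y$. Their product is $1$. Since $Y$ has zero diagonal, $\sum_i\pi_i^2=p+\|Y\|_F^2$. Using $x\le e^{x-1}$,

$$\|(I+Y)^{-1}\|^2=\pi_p^{-2}=\prod_{i<p}\pi_i^2\le\exp\Big(\sum_{i<p}(\pi_i^2-1)\Big)\le e^{1+F}.$$

In general, write $Y=Y_0+Y_1$, where $Y_0$ is the block diagonal part. By the first case, $Z=(I+Y_0)^{-1}$ has norm at most $e^{(1+F)/2}$. The matrix $ZY_1$ is strictly block lower triangular, so

$$(I+Y)^{-1}=\sum_{j=0}^{J-1}(-ZY_1)^jZ.$$

The claim follows from $\sum_{j<J}\|Y_1\|^j\le(1+\|Y\|_F)^{J-1}$. ∎

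**Proof of Lemma 9.** Let $\psi(z)=\frac{L+\mu}2+\frac{L-\mu}4(z+z^{-1})$. This map sends the unit circle onto $[\mu,L]$. It sends the circle $|z|=e^r$ onto the ellipse with foci $\mu,L$ and semi-major axis $\frac{L-\mu}2\cosh r$. For $r=1$, that ellipse lies in the disc $|\lambda-L|\le2L$.

Hadamard's three circles theorem, applied to $h\circ\psi$, gives $|h|\le eG$ on the ellipse with $r=1/D$. By the maximum principle, the same bound holds inside it. This region contains the disc centered at $\mu$ with radius

$$\varrho=\frac L{8D^2}\le\frac{L-\mu}2\big(\cosh(1/D)-1\big).$$

If $\varrho>\mu$, the Schwarz lemma applied to $h-h(\mu)$ gives

$$|h(\mu)|=|h(0)-h(\mu)|\le(e+1)G\mu/\varrho\le30\,GD^2\mu/L.$$

If $\varrho\le\mu$, then $|h(\mu)|\le G\le8GD^2\mu/L$. ∎

## Appendix C. Proofs of the Lower Bounds

Throughout this appendix, $\sigma_*=1$, $N=N(L)$, and $t_0$ is the round given by Lemma 7.

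### C.1 Proof of Theorem 1

Run the method on $\mathcal D_L$ from $x_0=x^*$.

*Step 1: the query errors are nondecreasing.* Lower triangular Toeplitz matrices form an algebra, so $N_{tj}(\lambda)=\nu_{t-j}(\lambda)$ for some sequence $\nu(\lambda)$. Let $p_t=(\mathbb Eu_{t,i}^2)_{i\le d}$. By (7) and (9),

$$p_{t,i}=\sum_{l=1}^{t-1}\nu_l(\lambda_i)^2\,\phi_i(p_{t-l}),$$

where each $\phi_i$ is affine with nonnegative coefficients. We have $p_1=0$. If $p_1\le\dots\le p_t$ coordinatewise, then comparing the sums term by term gives $p_t\le p_{t+1}$. Thus $q_t=\sum_ip_{t,i}$ is nondecreasing.

*Step 2: rescaling.* The method may be unstable after round $t_0$, so $N$ may have very large entries. To control them, put

$$W=\operatorname{diag}\big(\sqrt{1+q_t}\big),\qquad X=W^{-1}NW.$$

By (12), each row of $X$ has squared norm at most $B$, so $\|X\|_F^2\le n$. By Step 1, $|X_{tj}|\le|N_{tj}|$ for all $t,j$.

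Split the rounds into $J=\lceil T/t_0\rceil$ intervals of length at most $t_0$. Then $J\le64\Lambda+1\le68\Lambda$ and $Jt_0\le2T$. Since $N$ is Toeplitz, each of its diagonal blocks equals a leading principal submatrix of order at most $t_0$. By (12) and Step 1, each diagonal block of $X$ therefore has squared Frobenius norm at most $Bt_0q_{t_0}$.

*Step 3: growth of $f$.* Let $|z|\le2$. Lemma 8, applied to $zX$, gives

$$\log\|(I+zX)^{-1}\|\le J\Big(\tfrac12+\log(1+2\sqrt n)\Big)+4nq_{t_0}\le C\Lambda\Big(\log(2n)+\frac n{\tilde\kappa}\Big).$$

By (8),

$$f(L(1+z))=(1+z)\,(W\omega(L))^\top(I+zX)^{-1}W^{-1}\mathbf 1.$$

By (11), $\|W\omega(L)\|\,\|W^{-1}\mathbf 1\|\le\sqrt\Lambda$. Moreover, $\log(2\sqrt\Lambda)\le2\Lambda$ and $\log(2n)\le\log(2\tilde\kappa)+n/\tilde\kappa$. It follows that $|f|\le\frac32e^D$ on the disc $|\lambda-L|\le2L$, where

$$D=C\Lambda\,(n/\tilde\kappa+\log\tilde\kappa)\ge1.$$

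*Step 4: conclusion.* We have $f(0)=0$, and (10) gives $\frac12\le f\le\frac32$ on $[\mu,L]$. By Lemma 9,

$$\tfrac12\le45D^2\mu/L\le270D^2/\kappa.$$

Thus $D\ge c\sqrt\kappa$, which is the claim. ∎

### C.2 Proof of Proposition 2

Here $B=1$ and $k_1=\alpha\delta+(1-\alpha)\gamma$. The prescribed parameters satisfy $\delta=1/(5R^2)$, $\gamma>0$ and $5/6\le\alpha\le1$. Hence $N_{t,t-1}=Lk_1\ge1/36$ for $t\ge2$.

If $\Lambda<n/64$, then $t_0\ge2$. Lemma 7 and (12) then give $36^{-2}\le q_{t_0}\le64\Lambda/(d-2)$. In either case, $\Lambda\ge c\min\{n,d\}$. ∎

### C.3 Proof of Theorem 4

Lemma 7 gives the bound at round $t_0$. Put

$$h(\lambda)=\sum_{t\ge t_0}\omega_t(\lambda),\qquad Q=B\sum_{t>t_0}q_t.$$

Then $h(0)=0$ and $h(\mu)\ge1/4$. By (10), $|h|\le\sqrt\Lambda$ on $[\mu,L]$.

Let $N'$ and $\omega'$ be the restrictions of $N$ and $\omega(L)$ to the indices $t\ge t_0$. By (12), $\|N'\|_F^2\le Q$. Since $N$ is lower triangular, (8) gives

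$$h(L(1+z))=(1+z)\,\omega'^\top(I+zN')^{-1}\mathbf 1.$$

For $|z|\le2$, Lemma 8 with $J=1$ bounds the modulus of this expression by $3\sqrt\Lambda\,e^{1/2+2Q}\le\sqrt\Lambda\,e^{2+2Q}$. Lemma 9 now yields

$$\tfrac14\le720\sqrt\Lambda\,(1+Q)^2/\kappa,\qquad\text{so}\qquad1+Q\ge\frac{\sqrt\kappa}{54\,\Lambda^{1/4}}.$$

If $\kappa\ge108^2\sqrt\Lambda$, then $Q\ge\sqrt\kappa/(108\Lambda^{1/4})$. Some round $t_1>t_0$ has $q_{t_1}\ge Q/n$, as required. ∎

## Appendix D. Proofs of the Upper Bounds

### D.1 Proof of Lemma 10

Translate so that $x^\circ=0$, and put $\Phi_j=\|x_j\|^2+\mu\|v_j\|_{H^{-1}}^2$. Consider one step from $(x,v)$, with query $y$ and gradient $g$. Let $v'=\rho y+(1-\rho)v$, and note that $\rho\le1/4$. From $(1+\rho)y=x+\rho v$ we get

$$\rho v'=y-(1-\rho)x,\qquad y+v'=x+v.\tag{13}$$

Condition on the past. Since $\mathbb Eg=Hy$ and $\rho^2/\mu=\delta/(4\tilde\kappa)$,

$$\mathbb E\Phi_j=\|y\|^2+\mu\|v'\|_{H^{-1}}^2-2\rho\langle v',y\rangle-2\delta\|y\|_H^2+\delta^2\,\mathbb E\|g\|^2+\frac\delta{4\tilde\kappa}\mathbb E\|g\|_{H^{-1}}^2.$$

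By convexity and by (13),

$$\mu\|v'\|_{H^{-1}}^2\le\rho\|y\|^2+(1-\rho)\mu\|v\|_{H^{-1}}^2,$$

$$-2\rho\langle v',y\rangle\le-(1+\rho)\|y\|^2+(1-\rho)\|x\|^2.$$

So the first three terms of $\mathbb E\Phi_j$ sum to at most $(1-\rho)\Phi_{j-1}$. By (4),

$$\mathbb E\|g\|^2\le2R^2\|y\|_H^2+2\mathbb E\|\zeta\|^2,\qquad\mathbb E\|g\|_{H^{-1}}^2\le2\tilde\kappa\|y\|_H^2+2\mathbb E\|\zeta\|_{H^{-1}}^2.\tag{14}$$

Put $\eta=2\delta\,\mathbb E\|\zeta\|^2+\mathbb E\|\zeta\|_{H^{-1}}^2/(2\tilde\kappa)$. We obtain $\mathbb E\Phi_j\le\Phi_{j-1}-\delta\|y\|_H^2+\delta\eta$. Summing over the steps gives

$$\frac{\mathbb E\Phi_m}\delta+\sum_{j=1}^m\mathbb E\|y_j\|_H^2\le Z,\qquad Z:=\frac{\Phi_0}\delta+m\eta.\tag{15}$$

Now write $mH\bar y=\sum_jg_j-\sum_j(g_j-Hy_j)$. By (13), the first sum telescopes:

$$(\delta+\rho/\mu)\sum_jg_j=(x_0+v_0)-(x_m+v_m).$$

Since $\|x_j+v_j\|_{H^{-1}}^2\le2\Phi_j/\mu$, this gives

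$$\mathbb E\Big\|\sum_jg_j\Big\|_{H^{-1}}^2\le\frac{4\mu}{\rho^2}(\Phi_0+\mathbb E\Phi_m)\le32\tilde\kappa Z.$$

The second sum is a martingale. By (14) and (15), its second moment in the $H^{-1}$ norm is at most

$$2\tilde\kappa Z+2m\,\mathbb E\|\zeta\|_{H^{-1}}^2\le6\tilde\kappa Z.$$

Hence $m^2\,\mathbb E\|\bar y\|_H^2\le76\tilde\kappa Z$. The lemma follows from $\Phi_0\le2\|x_0\|_H^2/\mu$. ∎

### D.2 Proof of Lemma 11

Let $e=\tilde x-x^*$ and $\Delta=-H^{-1}\bar g$. For a random vector $U$, write $[U]=(\mathbb E\|U\|_H^2)^{1/2}$, so that $[e]=r$. Put $\tau=\sqrt{\kappa\tilde\kappa}$, and note that $\tilde\kappa\le\tau\le m\le A$.

Given $\tilde x$, the vector $H(e+\Delta)$ is the mean of $A$ independent centered copies of $\epsilon a-(aa^\top-H)e$. By (4),

$$[e+\Delta]\le\frac{\sigma_*+\sqrt{\tilde\kappa}\,r}{\sqrt A},\qquad\text{and hence}\qquad[\Delta]\le2r+\frac{\sigma_*}{\sqrt A}.\tag{16}$$

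Given $\tilde x$ and $\bar g$, the tilted oracle has the form required by Lemma 10, with

$$x^\circ=x^*+M\Delta,\qquad\zeta=M(aa^\top-H)\Delta-\epsilon a.$$

By (4), and since $\delta=1/(4R^2)$,

$$\tilde\kappa\delta\,\mathbb E\|\zeta\|^2+\tfrac14\mathbb E\|\zeta\|_{H^{-1}}^2\le\tilde\kappa\,(M^2\|\Delta\|_H^2+\sigma_*^2).$$

Also $\|\tilde x-x^\circ\|_H\le M(\|e\|_H+\|\Delta\|_H)$ and $\tilde\kappa/(\mu\delta m^2)=4\tau^2/m^2\le4\tau/m$. Lemma 10, Minkowski's inequality and (16) give

$$\frac{[\bar y-x^\circ]}M\le\sqrt{\frac{152\,\tau}m}\Big(2r+3[\Delta]+\frac{\sigma_*}{\sqrt A}\Big)\le99\sqrt{\frac\tau m}\Big(r+\frac{\sigma_*}{\sqrt A}\Big).$$

The output of the epoch differs from $x^*$ by

$$\frac M{M+1}(e+\Delta)+\frac{\bar y-x^\circ}{M+1}.$$

Together with (16), this shows that

$$r_+\le\frac{\sigma_*}{\sqrt A}+100\sqrt{\frac\tau m}\Big(r+\frac{\sigma_*}{\sqrt A}\Big).$$

Finally, $100\sqrt\tau\le\frac12\sqrt{m_0}$. ∎

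### D.3 Proof of Theorem 5

Let $n'=n-t$ and $\varepsilon=(m_0/n')^{1/4}$. Choose the constant in the theorem so that $\varepsilon\le1/8$. Then $m_0\le\varepsilon n'\le m\le2\varepsilon n'$. The last anchor size $A=n'-3m$ satisfies $A\ge(1-6\varepsilon)n'\ge m$. So Lemma 11 applies to every epoch.

Put $r_0=\sqrt{\mathcal E(x_0)}$ and $J=\lfloor t/(2m_0)\rfloor$. Each short epoch satisfies $r_+\le r/2+\frac32\sigma_*/\sqrt{m_0}$. After $J$ of them, the root mean error is at most $2^{-J}r_0+3\sigma_*/\sqrt{m_0}$. After the middle epoch it is at most $2^{-J-1}r_0+3\sigma_*/\sqrt m$. After the last epoch it is at most

$$2^{-J-2}r_0+\frac{\sigma_*}{\sqrt A}+\frac{2\sqrt{m_0}\,\sigma_*}m\ \le\ 2^{-t/(2m_0)}r_0+(1+10\varepsilon)\frac{\sigma_*}{\sqrt{n'}}.$$

Here we used $(1-6\varepsilon)^{-1/2}\le1+8\varepsilon$ and $\sqrt{m_0}/m\le\varepsilon/\sqrt{n'}$. ∎

### D.4 Proof of Theorem 3

**Part (i).** Apply Lemma 10 with $m=n$, $\zeta=-\epsilon a$ and $\delta=1/(4\tilde\kappa R^2)$. By (4),

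$$\mathbb E\,\mathcal E(\bar y)\le\frac{608\,\kappa\tilde\kappa^2}{n^2}\,\mathcal E(x_0)+\frac{76\,\sigma_*^2}n.$$

For $n\ge70\tilde\kappa\sqrt\kappa$, this implies (5) with $\Lambda=152$.

**Part (ii).** By part (i), we may assume $n\le70\tilde\kappa\sqrt\kappa$. Let $n\ge C_2\ell^2\sqrt{\kappa\tilde\kappa}$, and put $p=2-1/\ell$ and $\beta=C_1\ell/n$. We first choose the universal constant $C_1$ large, and then $C_2$ much larger than $C_1$. Below, $C$ depends on neither.

Take $B=1$, output the mean of the queries, and define the kernel by

$$\sum_{j\ge1}k_jz^j=\frac{\beta^p}\mu\cdot\frac z{(1-z)^p}.$$

*Step 1: one eigenvalue.* Fix $\lambda\in[\mu,R^2]$. Put $\varpi=\beta(\lambda/\mu)^{1/p}$ and $\theta=\varpi^p$. Since $1/p-1/2\le1/(3\ell)$,

$$\beta\le\varpi\le2\beta\sqrt{\lambda/\mu}<1.$$

Write $N_{tj}(\lambda)=\nu_{t-j}$ and $\Gamma(z)=(1-z)^p+\theta z$. The sequences $\nu$ and $s$, extended beyond the horizon, have generating functions

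$$\sum_{j\ge1}\nu_jz^j=\frac{\theta z}{\Gamma(z)},\qquad\sum_{t\ge1}s_tz^{t-1}=\frac{(1-z)^{p-1}}{\Gamma(z)}.$$

The function $\Gamma$ has no zero in the closed unit disc. Indeed, it is positive on $[-1,1]$. A zero with $\operatorname{Im}z>0$ would satisfy $2-z-z^{-1}=\theta(1-z)^{1/\ell}$. The left side has nonnegative imaginary part and the right side has negative imaginary part, which is impossible. The lower half-disc follows by conjugation.

For $z=e^{ix}$ with $0<x\le\pi$, put $r=2\sin(x/2)$. Then

$$|\Gamma(z)|^2=(r^p-\theta)^2+4\theta r^p\sin^2\frac{\pi-x}{4\ell}.$$

For $x\ge\pi/2$ this is at least a positive constant. For $x\le\pi/2$, substitute $r=\varpi y$. Then $dx\le\sqrt2\,\varpi\,dy$ and $|\Gamma|^2\ge\theta^2[(y^p-1)^2+c\ell^{-2}y^p]$. Moreover,

$$\int_0^\infty\frac{1+y^{2p-2}}{(y^p-1)^2+c\ell^{-2}y^p}\,dy\le C\ell,$$

because the integrand is at most $C/((y-1)^2+\ell^{-2})$ on $[1/2,2]$ and at most $C/(1+y^2)$ elsewhere. Parseval's identity gives

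$$\|\nu\|^2\le C\ell\varpi,\qquad\|s\|^2\le C\ell/\varpi.\tag{17}$$

Since $s_t-s_{t+1}=\nu_t$ and $s_t\to0$, we also have $\sup_ts_t^2\le2\|s\|\|\nu\|\le C\ell$.

*Step 2: total query error.* Let $V=\sum_{t\le n}q_t$. The inequality $\|g\|_{H^{-1/2}}^2\le\|g\|\,\|g\|_{H^{-1}}$, Cauchy–Schwarz and (4) give

$$\sum_i\sqrt{\lambda_i}\,\mathbb E\xi_{t,i}^2\le\mathbb E\|g_t\|_{H^{-1/2}}^2\le2R\,(\sqrt{\tilde\kappa}\,q_t+\sigma_*^2).$$

Sum (7) over $t$ and $i$, and apply (17):

$$V\le\frac{C\ell}\beta\,\mathcal E(x_0)+C\ell\beta\sqrt\kappa\,(\sqrt{\tilde\kappa}\,V+n\sigma_*^2).$$

The coefficient of $V$ on the right is at most $CC_1/C_2\le1/2$. Therefore

$$V\le\frac{Cn}{C_1}\,\mathcal E(x_0)+CC_1\ell^2\sqrt\kappa\,\sigma_*^2.$$

*Step 3: the output.* For the mean of the queries,

$$\omega_j=\frac{1-s_{n-j+1}}n,\qquad 1-f=\frac1n\sum_{t\le n}s_t.$$

Thus $\omega_j^2\le C\ell/n^2$ and $(1-f)^2\le C\ell/(\beta n)=C/C_1$. Also $\mathbb E\|\xi_t\|^2\le2\tilde\kappa q_t+2\sigma_*^2$. Using (6) and $\ell\tilde\kappa\le n$,

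$$\mathbb E\,\mathcal E(\hat x)\le\frac C{C_1}\mathcal E(x_0)+\frac{C\ell}{n^2}(\tilde\kappa V+n\sigma_*^2)\le\frac C{C_1}\mathcal E(x_0)+C\Big(\ell+\frac{C_1\ell^3\tilde\kappa\sqrt\kappa}n\Big)\frac{\sigma_*^2}n.$$

Choose $C_1$ so that the first coefficient is at most $1/8$. Since $n\le70\tilde\kappa\sqrt\kappa$, this gives (5) with $\Lambda=O(\ell^3\tilde\kappa\sqrt\kappa/n)$. ∎
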